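# Minimax Rates for Fixed Design Regression with Mixingale Errors

Claude

*Autonomous unpublished manuscript*

A function on the unit cube of $\mathbb R^p$ is observed on a regular dyadic grid. The errors are known only to form an $L^q$-mixingale, $1<q<\infty$, with coefficients $O(m^{-\gamma})$. We find the exponent of the minimax $L^u$ risk, $1\le u\le q$, over Besov balls $B^s_{\pi,\infty}$ with $\pi\ge1$ and $s>p/\pi$, and over functions of bounded variation when $p=1$. When $\gamma<1-1/q$, the lower bound assumes that the grid is observed cube by cube. The bounds agree up to logarithms. For adapted errors they agree up to constants, except in the classical sparse zone and in some boundary cases. A third zone appears besides the dense and sparse ones. For bounded variation and martingale difference errors with $q\ge2$ bounded moments, the minimax integrated squared error has exact order $n^{-\min(2/3,\,1-1/q)}$. When $\pi<u$, linear estimators attain the optimal exponent if and only if $u=q$ and $\min(\gamma,1-1/q)\le1/2$. The upper bound rests on an inequality that compares the rise of a partial sum process with its largest fall.

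## 1. INTRODUCTION AND DEFINITIONS

Let $A=[0,1)^p$, and suppose that we observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

at fixed points $x_i\in A$. The errors may be dependent, and their laws may change with $i$ and $n$. The usual estimator in this model is the linear one,

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i.\tag{2}$$

Georgiev [10] studied (2) for independent errors. Fan [9] showed that it remains consistent in $L^q$ when the errors form an $L^q$-mixingale, $1\le q\le2$, with uniformly integrable $q$th powers. This leaves two questions. How accurately can $g$ be estimated under such errors, and is (2) the right estimator?

For independent Gaussian errors the answers are classical; see Nemirovski [18], Donoho et al. [8], Lepski, Mammen and Spokoiny [15], and Donoho and Johnstone [7]. The minimax rate over Besov classes has a dense zone and a sparse zone, and linear estimators lose a power of $n$ over spatially inhomogeneous classes. Delyon and Juditsky [5] and Averkamp and Houdré [2] obtained Gaussian rates for independent non-Gaussian errors; in [2], symmetric errors need only a moment of some positive order. Li and Neykov [16] treat finite variance errors under random design. Long memory was considered by Hall and Hart [12], Wang [22], and Kulik and Raimondo [14]. The Besov results in these papers use independent, finitely dependent, Gaussian or linear errors. The mixingale condition restricts only conditional means. It gives no exponential bounds, and it need not survive truncation or median filtering.

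We answer both questions for mixingales with coefficients $(1+m)^{-\gamma}$. Let smoothness $s$ be measured in $L^\pi$ and loss in $L^u$, where $1\le u\le q$. Put

$$\alpha=\frac sp,\quad \delta=\alpha-\frac1\pi,\quad \beta=\delta+\frac1u,\quad \kappa=\min\Big(\gamma,1-\frac1q\Big),\quad \nu=\min\Big(\kappa,\frac12\Big).$$

Under assumptions (A1)–(A3) of Section 2, which require $\delta\ge0$ and a regular grid observed in a suitable order, the minimax risk is $n^{-\rho}$ up to logarithms, where

$$\rho=\min(\rho_1,\rho_2,\rho_3),\qquad \rho_1=\frac{\alpha\nu}{\alpha+\nu},\quad \rho_2=\frac{\beta\nu}{\delta+\nu},\quad \rho_3=\frac{\beta\kappa}{\delta+\kappa+1/q}.\tag{3}$$

For $\nu=1/2$, the first two are the Gaussian dense and sparse exponents. The third arises because the errors can produce an exact copy of a local feature of the signal at a random place.

The upper bound is hardest when $\kappa>1/2$. A burst of volatility can then shift a local average much further than an exact copy of the same probability can. Moment bounds on local averages do not separate the two. We separate them by the falls of the partial sums, which a burst can avoid only with exponentially small probability.

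Section 2 proves the lower bounds and finds the rate of the best linear estimator. Section 3 constructs an estimator with the exponent (3) and removes the logarithms under a further assumption. We first give the definitions.

**Definition 1.1.** Let $\psi_m=(1+m)^{-\gamma}$; for $\gamma=\infty$, let $\psi_0=1$ and $\psi_m=0$ for $m\ge1$. The class $\mathcal E$ consists of the random vectors $(\varepsilon_1,\dots,\varepsilon_n)$ for which some filtration $(\mathcal F_k)_{k\in\mathbb Z}$ satisfies, for all $i$ and $m\ge0$,

$$\|E(\varepsilon_i\mid\mathcal F_{i-m})\|_q\le\psi_m,\qquad \|\varepsilon_i-E(\varepsilon_i\mid\mathcal F_{i+m})\|_q\le\psi_{m+1}.$$

The subclass $\mathcal E^a$ of *adapted* errors also requires $\varepsilon_i$ to be $\mathcal F_i$-measurable.

**Definition 1.2.** Let $\mathcal D_j$ be the partition of $A$ into $N_j=2^{jp}$ dyadic cubes. Let $\mathcal P$ be the polynomials of degree at most $\lfloor s\rfloor$ in each variable, and put $\operatorname{osc}(g,Q)=\min_{P\in\mathcal P}\sup_Q|g-P|$. The class $\mathcal G$ consists of the bounded measurable $g$ with

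$$\Big(\frac1{N_j}\sum_{Q\in\mathcal D_j}\operatorname{osc}(g,Q)^\pi\Big)^{1/\pi}\le N_j^{-\alpha},\qquad j\ge0.\tag{4}$$

For $\pi=\infty$ the left side is a maximum.

**Definition 1.3.** For an estimator $\hat g$, that is, a measurable function of the data and of $x$, let

$$R(\hat g,g)=\sup_{\varepsilon\in\mathcal E}\Big(E\int_A|\hat g-g|^u\Big)^{1/u},\qquad R_n=\inf_{\hat g}\sup_{g\in\mathcal G}R(\hat g,g).$$

Define $R^a(\hat g,g)$ and $R_n^a$ in the same way with $\mathcal E^a$. Thus $R_n^a\le R_n$.

**Remark 1.1.** (a) Mixingales are due to McLeish [17] and Andrews [1]. Definition 1.1 is that of [9] with the constants normalized. For $\gamma=\infty$ it describes martingale differences with $\|\varepsilon_i\|_q\le1$. Multiplying $\mathcal E$ or $\mathcal G$ by a constant changes only the constants below.

(b) If $s>p/\pi$, a ball of $B^s_{\pi,\infty}$ lies in a multiple of $\mathcal G$. Indeed, let $e(Q)$ be the $L^\pi(Q)$ distance from $g$ to $\mathcal P$. Whitney's estimate gives $(\sum_{Q\in\mathcal D_k}e(Q)^\pi)^{1/\pi}\le CN_k^{-\alpha}$; see [6]. Telescoping the best polynomials along nested cubes gives, for $Q\in\mathcal D_j$,

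$$\operatorname{osc}(g,Q)\le C\sum_{k\ge j}N_k^{1/\pi}\max\{e(Q'):Q'\in\mathcal D_k,\ Q'\subset Q\}.$$

Taking $\ell^\pi$ norms and using $\delta>0$ proves the inclusion. If $p=s=\pi=1$, then $\mathcal G$ contains all functions of variation at most one. Our lower bounds use only sums of disjoint smooth bumps of a single size, which lie in a fixed Besov or variation ball. The minimax rates therefore hold for those balls too.

## 2. LOWER BOUNDS AND LINEAR ESTIMATORS

We use the following assumptions. The third is needed only for lower bounds.

**Assumptions.** (A1) $1<q<\infty$, $0<\gamma\le\infty$, $1\le u\le q$, $1\le\pi\le\infty$, $s>0$ and $s\ge p/\pi$.

(A2) $n=N_J$ for some $J$, and $x_1,\dots,x_n$ are the centers of the cubes of $\mathcal D_J$, in any order.

(A3) Either $\gamma\ge1-1/q$, or the design points in each dyadic cube have consecutive indices.

For $p=1$, the natural order satisfies (A3). Throughout, $n$ is large. Unless indicated otherwise, the constants $c,C>0$ and those in $\lesssim$ and $\asymp$ depend only on $p,s,\pi,u,q,\gamma$.

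Fix a smooth function $0\le\varphi\le1$ supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. Let $\varphi_Q$ be its rescaling to a cube $Q$. It equals one on the concentric cube of half the side, which we call the *middle* of $Q$.

**Lemma 2.1.** *Assume (A1)–(A3). Fix $j\le J$, and put $N=N_j$ and $L=n/N$.*

*(i) There is $c_0>0$ such that $\sum_{Q\in\mathcal D_j}a_Q\varphi_Q\in\mathcal G$ whenever $(N^{-1}\sum_Q|a_Q|^\pi)^{1/\pi}\le c_0N^{-\alpha}$.*

*(ii) There are fair signs $\xi_Q$ and random vectors $\zeta^Q$, $Q\in\mathcal D_j$, all independent, with the following properties. We have $\zeta_i^Q=0$ for $x_i\notin Q$, and*

$$P\{\zeta_i^Q=\varphi_Q(x_i)\text{ for all }i\}\ge1/2.$$

*If $\mathcal S\subset\mathcal D_j$ is an independent random set with $P(Q\in\mathcal S)\le f$ for all $Q$, and $a>0$ satisfies*

$$3af^{1/q}L^\kappa\le1,\tag{5}$$

*then $\varepsilon=a\sum_{Q\in\mathcal S}\xi_Q\zeta^Q$ belongs to $\mathcal E^a$.*

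**Proof.** (i) If $k\ge j$ and $Q'\in\mathcal D_k$ lies in $Q$, Taylor's formula bounds the oscillation on $Q'$ by $C|a_Q|2^{-(k-j)s}$. This gives (4) at level $k$. If $k<j$, the oscillation on $Q'\in\mathcal D_k$ is at most $\max_{Q\subset Q'}|a_Q|$. The left side of (4) is then at most $c_0N^{-\delta}N_k^{-1/\pi}\le c_0N_k^{-\alpha}$.

(ii) Suppose first that $\gamma\ge1-1/q$. Take independent Bernoulli variables $\chi_i$ with mean $1/(2L)$, and put

$$\zeta_i^Q=\varphi_Q(x_i)(1-2L\chi_i).$$

All the $\chi_i$ in $Q$ vanish with probability at least $1/2$. Let $\mathcal F_k$ be generated by $\mathcal S$, all the signs, and $(\chi_i)_{i\le k}$. The errors are martingale differences, and

$$\|\varepsilon_i\|_q\le af^{1/q}\big(1+(2L)^{1-1/q}\big)\le1.$$

If $\gamma<1-1/q$, put $\zeta_i^Q=\varphi_Q(x_i)$. Let $\mathcal F_k$ be generated by $\mathcal S$ and the signs of the cubes visited by time $k$. By (A3), $E(\varepsilon_i\mid\mathcal F_{i-m})=0$ for $m\ge L$. For $m<L$ its norm is at most $af^{1/q}\le L^{-\gamma}\le\psi_m$. ∎

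Hiding a mean behind a rare large value, as in the first case, is the device of Bahadur and Savage [3]. Here it is switched on in one random cube, which reduces its cost by the factor $N^{-1/q}$.

**Theorem 2.2.** *Assume (A1)–(A3).*

*(i) $R_n^a\ge cn^{-\rho}$.*

*(ii) For each $K>0$ there is $c_K>0$ such that, for all large $n$, every estimator with $\sup_{g\in\mathcal G}R^a(\hat g,g)\le Kn^{-\rho_3}$ satisfies*

$$R^a(\hat g,g)\ge c_Kn^{-\rho_3}\quad\text{for every }g\in\tfrac12\mathcal G.$$

**Proof.** We begin with (ii). Put $N^*=n^{\kappa/(\delta+\kappa+1/q)}$, so that $n^{-\rho_3}=(N^*)^{-\beta}$. Let $N=N_j$ be the largest value not exceeding $c_1N^*$, and let $a=c_0N^{-\delta}/2$. By Lemma 2.1(i) and convexity, $g\pm a\varphi_Q\in\mathcal G$. For $c_1=c_1(K)$ small enough,

$$\|a\varphi_Q\|_{L^u(A)}\ge cN^{-\beta}\ge2Kn^{-\rho_3}.$$

The zero error vector belongs to $\mathcal E^a$. Hence, on the noiseless data of $g\pm a\varphi_Q$, the estimator is within $Kn^{-\rho_3}$ of that function. Its distance from $g$ is then at least $Kn^{-\rho_3}$.

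With probability $\omega$, let $\mathcal S$ consist of one uniformly chosen cube, and otherwise let it be empty. For $f=\omega/N$, the left side of (5) is

$$\tfrac32c_0\,\omega^{1/q}(N^*/N)^{\delta+\kappa+1/q},$$

which is at most one for a suitable $\omega=\omega(K)>0$. Under $g$ and these errors, the data equal the noiseless data of some $g\pm a\varphi_Q$ with probability at least $\omega/2$. This proves (ii). Taking $K=1$ gives $R_n^a\ge cn^{-\rho_3}$.

For the other two exponents we use the two-point inequality

$$E_+|T-a|^u+E_-|T+a|^u\ge2a^u\int\min(dP_+,dP_-).\tag{6}$$

Take $N\asymp n^{\nu/(\alpha+\nu)}$ and $a=cN^{-\alpha}$ with $c$ small, so that $a\asymp L^{-\nu}\asymp n^{-\rho_1}$. Consider the functions $a\sum_Q\theta_Q\varphi_Q$ with $\theta_Q=\pm1$.

If $\kappa\le1/2$, use Lemma 2.1(ii) with $\mathcal S=\mathcal D_j$. For either value of $\theta_Q$, the data in $Q$ vanish with probability at least $1/4$, independently of the other data. So the two laws obtained by changing $\theta_Q$ have overlap at least $1/4$.

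If $\kappa>1/2$, use independent centered Gaussian errors with $\|\varepsilon_i\|_q=1$. The overlap is again bounded below, because $a^2L\lesssim1$.

In both cases, apply (6) to $\hat g(x)$ in the middle of $Q$, average over the signs, and integrate over $x$. This gives $R_n^a\ge cn^{-\rho_1}$.

If $\kappa\le1/2$, then $\rho_3<\rho_2$ and the proof is complete. Otherwise use the same Gaussian errors and the two functions $\pm a\varphi_Q$, with $N\asymp n^{1/(2\delta+1)}$ and $a=c_0N^{-\delta}$. Again $a^2L\lesssim1$, and (6) gives $R_n^a\ge cN^{-\beta}\asymp n^{-\rho_2}$. ∎

The next lemma is used in the upper bounds for mixingales. Its dyadic proof follows the method used by Peligrad, Utev and Wu [20] for stationary sequences. Put $\Lambda_n=\log n$ if $\gamma\in\{1/2,1-1/q\}$, and $\Lambda_n=1$ otherwise.

**Lemma 2.3.** *Assume (A1). Let $\varepsilon\in\mathcal E$, let $i_1<\dots<i_L$ with $L$ a power of two, and let $|w_l|\le1$ be constants. Put $i_0=i_1-1$ and, for $0\le k\le L$,*

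$$X_k=\sum_{l=1}^kw_l\varepsilon_{i_l},\qquad M_k=E(X_L\mid\mathcal F_{i_k}).$$

*Define*

$$X^*=\max_k|X_k|,\qquad V=\max_k|X_k-M_k|\ \vee\ \max_{k\ge1}|X_k-X_{k-1}|.\tag{7}$$

*Then $\|V\|_q\lesssim\Lambda_nL^{1-\kappa}$ and $\|X^*\|_q\lesssim\Lambda_nL^{1-\nu}$.*

**Proof.** Write $E_k=E(\cdot\mid\mathcal F_{i_k})$ and $\Psi(h)=\sum_{m=0}^h\psi_m$. Sums over $h$ run through the powers of two up to $L$. For a dyadic block $B=(a,b]\subset(0,L]$ of length $h$, put $X_B=X_b-X_a$. Since $\psi$ is nonincreasing and $|i_k-i_l|\ge|k-l|$,

$$\|E_aX_B\|_q\le\Psi(h),\qquad \|X_B-E_bX_B\|_q\le\Psi(h).\tag{8}$$

Let

$$G=\sum_h\max_{|B|=h}\big(|E_aX_B|+|X_B-E_bX_B|\big).$$

By (8),

$$\|G\|_q\le2\sum_h(L/h)^{1/q}\Psi(h)\lesssim\Lambda_nL^{1-\kappa}.$$

Partition each of $(0,k]$ and $(k,L]$ into dyadic blocks of distinct lengths. Summing over these blocks,

$$X_k-M_k=\sum_{B\subset(0,k]}(1-E_k)(X_B-E_bX_B)-\sum_{B\subset(k,L]}E_kE_aX_B.$$

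Thus $|X_k-M_k|\le G+2E_kG$. Also $\|\max_l|\varepsilon_{i_l}|\|_q\le2L^{1/q}$. Doob's inequality now gives the bound for $V$.

Put $D_B=E_bX_B-E_aX_B$, so that $\|D_B-X_B\|_q\le2\Psi(|B|)$. For a block with halves $B'$ and $B''$, put $d_B=D_B-D_{B'}-D_{B''}$. For a singleton put $d_B=D_B$. Then $\|d_B\|_q\le6\Psi(|B|)$, and the sum of $d_B$ over all dyadic blocks is $M_L-M_0$.

The $d_B$ of one length are martingale differences. Burkholder's inequality [4] gives $\|\sum d_B\|_q\le C(\sum\|d_B\|_q^{\bar q})^{1/\bar q}$ for each length, where $\bar q=\min(q,2)$. Hence

$$\|M_L-M_0\|_q\lesssim\sum_h(L/h)^{1/\bar q}\Psi(h)\lesssim\Lambda_nL^{1-\nu}.$$

Since $X^*\le\max_k|M_k-M_0|+2V$, Doob's inequality completes the proof. ∎

We also need a fact about polynomials. By equivalence of norms on $\mathcal P$, there is an integer $k_0$ with the following property. Call the cubes of $\mathcal D_{j+k_0}$ inside $Q\in\mathcal D_j$ the *parts* of $Q$. For each $P\in\mathcal P$ there are a part $Q'$ and a sign such that

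$$\pm P\ge\tfrac12\sup_Q|P|\quad\text{throughout }Q'.\tag{9}$$

**Theorem 2.4.** *Assume (A1) and (A2). Put $\beta_0=\min(\alpha,\beta)$ and $\rho_0=\beta_0\nu/(\beta_0+\nu)$. Some estimator of the form (2) satisfies*

$$\sup_{g\in\mathcal G}R(g_n,g)\lesssim\Lambda_nn^{-\rho_0}.$$

*If (A3) also holds, every estimator of that form satisfies $\sup_{g\in\mathcal G}R^a(g_n,g)\ge cn^{-\rho_0}$.*

**Proof.** Take $N=N_j\asymp n^{\nu/(\beta_0+\nu)}$ and $L=n/N$. On each $Q\in\mathcal D_j$, fit a member of $\mathcal P$ by least squares. By (9), polynomials that are orthonormal for the empirical probability measure on $Q$ are uniformly bounded on $Q$. The weights are therefore $O(1/L)$.

The bias on $Q$ is $O(\operatorname{osc}(g,Q))$, so its $L^u(A)$ norm is $O(N^{-\beta_0})$ by (4). At each $x$, the stochastic term has $L^q$ norm $O(\Lambda_nL^{-\nu})$ by Lemma 2.3. This proves the upper bound.

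If $\beta\ge\alpha$, the lower bound follows from Theorem 2.2. Let $\beta<\alpha$, and suppose that the maximal risk is at most $cN^{-\beta}$ with $c$ small. Apply the estimator to the noiseless data of $c_0N^{-\delta}\varphi_Q$. It follows that, for every $Q$,

$$\sum_iW_{ni}(x)\varphi_Q(x_i)\ge1/2\tag{10}$$

on at least half of the middle of $Q$.

Now take $g=0$. If $\kappa\le1/2$, use Lemma 2.1(ii) with $\mathcal S=\mathcal D_j$ and $a=L^{-\kappa}/3$. Averaging over $\xi_Q$ gives $E|g_n(x)|^u\ge\frac12(a/2)^u$ wherever (10) holds. If $\kappa>1/2$, use Gaussian errors, and note that (10) forces $\sum_iW_{ni}(x)^2\ge1/(4L)$. In both cases the risk is at least $cL^{-\nu}$. Since $N^{-\beta}\asymp L^{-\nu}\asymp n^{-\rho_0}$, the result follows. ∎

## 3. THE MINIMAX RATE

To remove logarithmic factors we exclude the sparse zone and some boundary cases.

(A4) (a) $\gamma\notin\{1/2,1-1/q\}$;

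(b) $\rho<\rho_2$ if $\kappa>1/2$, and $\rho_1\ne\rho_3$ if $\kappa\le1/2$.

**Theorem 3.1.** *Assume (A1)–(A3), and let $\rho$ be given by (3). Then*

$$cn^{-\rho}\le R_n^a\le R_n\le Cn^{-\rho}(\log n)^C.$$

*If (A4) also holds, then $R_n^a\asymp n^{-\rho}$. The upper bounds do not require (A3).*

The proof uses two lemmas. For a path $X_0=0,X_1,\dots,X_L$ and $\lambda\ge18$, put

$$\Delta_k=\max_{0\le i\le l\le k}(X_i-X_l),\qquad H_\lambda(X)=\max_{0\le k\le L}(X_k-\lambda\Delta_k).$$

Thus $\Delta_k$ is the largest fall up to time $k$. The first lemma shows that $H_\lambda(X)$ is essentially controlled by $V$. When $\kappa>1/2$, the bound for $V$ in Lemma 2.3 is smaller than the bound for $X^*$ by a power of $L$.

For Brownian motion, the height reached before a given fall has an exponential tail (Taylor [21]). We combine the gambler's ruin argument behind that fact with the distribution function method of Burkholder [4].

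**Lemma 3.2.** *Let $1<q<\infty$. Let $X_0=0,X_1,\dots,X_L$ be in $L^q$, let $(M_k,\mathcal H_k)_{0\le k\le L}$ be an $L^q$ martingale, and define $X^*$ and $V$ by (7). If $X$ is adapted, then for all $\lambda\ge18$,*

$$\|H_\lambda(X)\|_q\le C_q\big(\|V\|_q+2^{-\lambda/(18q)}\|X^*\|_q\big).\tag{11}$$

*Without adaptedness, (11) holds with $\lambda\|V\|_q$ in place of $\|V\|_q$.*

**Proof.** Suppose that $X$ is adapted. Put $Z_k=E(V\mid\mathcal H_k)$ and $Z=\max_kZ_k$. Then $|X_k-X_{k-1}|\le Z_k$, and $\|Z\|_q\le C_q\|V\|_q$ by Doob's inequality.

For a stopping time $S$ and constants $h,D>0$, we claim that on $\{S\le L\}$,

$$P\big(X-X_S\text{ reaches }[h,\infty)\text{ before }(-\infty,-D)\text{ after time }S\mid\mathcal H_S\big)\le\frac{D+3Z_S}{h}.\tag{12}$$

Let $T$ be the first time after $S$ at which either set is reached, or $L$ if there is none. Optional stopping for $M$ gives $E(X_T-X_S\mid\mathcal H_S)\le2Z_S$. The variable $X_T-X_S+D+V$ is nonnegative, and it is at least $h$ on the event in (12). Markov's inequality proves the claim.

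Write $H=H_\lambda(X)$ and $\eta=3^{-q}/8$, and fix $y>0$. On the event $\{H>3y,\ Z\le\eta y\}$ there is a $k$ with $X_k-\lambda\Delta_k>3y$. There are two cases.

*Case 1: $\Delta_k\le\eta y$.* Let $S$ be the first time at which $X-\lambda\Delta$ exceeds $y$. Since $\Delta$ is nondecreasing, $X_S-\lambda\Delta_S\le y+Z_S\le2y$, and therefore $X_k-X_S>y$. The path does not fall by more than $\eta y$ between $S$ and $k$. Applying (12) on $\{S\le L,\ Z_S\le\eta y\}$ shows that this case has probability at most $4\eta P(H>y)$.

*Case 2: $\Delta_k>\eta y$.* For some $m\ge1$ and $D=2^m\eta y$ we have $D/2<\Delta_k\le D$. Hence $X_k>\lambda D/2$. Fix $m$, let $S_l$ be the first time at which $X>9lD$, and put

$$G_l=\{S_l\le L,\ \Delta_{S_l}\le D,\ \max_{i\le S_l}Z_i\le D\},\qquad l\ge1.$$

On $G_l$ we have $X_{S_l}\le(9l+1)D$. The event $G_{l+1}\subset G_l$ requires a further rise of $8D$ with no fall exceeding $D$. By (12), $P(G_{l+1})\le P(G_l)/2$. Our event is contained in $G_{\lfloor\lambda/18\rfloor}$, so for this $m$ its probability is at most $2^{2-\lambda/18}P(X^*>D)$.

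Combining the two cases,

$$P(H>3y)\le P(Z>\eta y)+4\eta P(H>y)+2^{2-\lambda/18}\sum_{m\ge1}P(X^*>2^m\eta y).$$

Multiplying by $qy^{q-1}$ and integrating gives

$$3^{-q}EH^q\le\eta^{-q}EZ^q+4\eta EH^q+2^{2-\lambda/18}\eta^{-q}E(X^*)^q.$$

Since $0\le H\le X^*\in L^q$ and $4\eta=3^{-q}/2$, this proves (11).

For general $X$, apply (11) to the adapted path $X'=M-M_0$. Its variable $V$ is at most three times that of $X$. Moreover $|X-X'|\le2V$, and the falls of $X'$ exceed those of $X$ by at most $2V$. Hence $H_\lambda(X)\le H_\lambda(X')+(2+2\lambda)V$, and the last assertion follows. ∎

We now define the estimator. Fix levels $j_0\le j_1\le J-k_0$, and numbers $\tau_j>0$ and $\lambda_j\ge18$ for $j_0\le j\le j_1$. Each part $Q'$ of a cube $Q\in\mathcal D_j$ contains $L_j=n/N_{j+k_0}$ design points. For $z\in\mathbb R^n$, let $X^{Q'}(z)$ be the path of partial sums of the $z_i$ with $x_i\in Q'$, taken in the order of observation. Put

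$$|z|_Q=\frac1{L_j}\max_{Q'}\max_k|X_k^{Q'}(z)|,$$

where $Q'$ runs through the parts of $Q$. Identify functions with their vectors of values at the design points, and solve the linear program

$$d_Q=\min\{|Y-P-v|_Q:\ P\in\mathcal P,\ \max_i|v_i|\le\tau_j\}.$$

Let $\hat P_Q$ be a measurably chosen minimizing polynomial. For $x\in Q$, define the interval

$$I_j(x)=[\hat P_Q(x)-w_Q,\ \hat P_Q(x)+w_Q],\qquad w_Q=9\tau_j+12\lambda_jd_Q.$$

Starting from zero, move successively to the nearest point of $I_{j_0}(x),I_{j_0+1}(x),\dots,I_{j_1}(x)$. The final point is $\hat g(x)$.

Let $Q_j(x)$ be the cube of $\mathcal D_j$ containing $x$. For $Q\in\mathcal D_j$, put

$$H_Q=\frac1{L_j}\max_{Q',\,\pm}H_{\lambda_j}\big(\pm X^{Q'}(\varepsilon)\big).$$

**Lemma 3.3.** *Let $j_0\le j^*\le j_1$, and suppose that $\operatorname{osc}(g,Q_j(x))\le\tau_j$ for $j^*\le j\le j_1$. Then*

$$|\hat g(x)-g(x)|\le18\tau_{j^*}+24\lambda_{j^*}|\varepsilon|_{Q_{j^*}(x)}+4\max_{j^*\le j\le j_1}\big(H_{Q_j(x)}-2\tau_j\big)_+.$$

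**Proof.** Fix such a $j$, write $Q=Q_j(x)$, and drop the index from $\tau_j$ and $\lambda_j$. Choose $P_Q\in\mathcal P$ with $|g-P_Q|\le\tau$ on $Q$. Using $P_Q$ and $v=g-P_Q$ on $Q$ in the linear program shows that $d_Q\le|\varepsilon|_Q$.

Put $a=\sup_Q|\hat P_Q-P_Q|$. If $a\le8\tau$, then $g(x)\in I_j(x)$. Suppose that $a>8\tau$. At the minimizer we have $Y=\hat P_Q+v+e$ with $|e|_Q=d_Q$, so

$$\varepsilon=\big[(\hat P_Q-P_Q)+v+(P_Q-g)\big]+e.$$

By (9), after a possible change of sign, the bracket is at least $a/2-2\tau\ge a/4$ throughout some part $Q'$. The path $\pm X^{Q'}(\varepsilon)/L_j$ is therefore an increasing path plus a path bounded by $d_Q$. It ends at or above $a/4-d_Q$ and never falls by more than $2d_Q$. Thus $H_Q\ge a/4-3\lambda d_Q$, which gives

$$|\hat P_Q(x)-g(x)|\le\tau+4H_Q+12\lambda d_Q.$$

In both cases,

$$\operatorname{dist}(g(x),I_j(x))\le4(H_Q-2\tau)_+.\tag{13}$$

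After step $j^*$, the error is at most the length of $I_{j^*}(x)$ plus its distance from $g(x)$. At a later step $j$, the new point lies between the old point and the point of $I_j(x)$ nearest to $g(x)$. So the new error is at most the larger of the old error and $\operatorname{dist}(g(x),I_j(x))$. The lemma follows from (13). ∎

**Proof of Theorem 3.1.** The lower bound is Theorem 2.2. If $u\le\pi$, then $\rho_0=\rho_1\ge\rho$, and Theorem 2.4 gives both upper bounds. Assume from now on that $\pi<u$, so that $\beta<\alpha$.

Put $r=n^{-\rho}$. Let $j_0$ be the least $j$ with $N_j^{-\alpha}\le r$, and let $j_1$ be the least $j$ with $N_j^{-\beta}\le r$. Then $j_1-j_0\asymp\log n$. Since $\rho\le\rho_3$, we have $N_{j_1}\lesssim n^{\kappa/(\delta+\kappa+1/q)}$, so $j_1\le J-k_0$ for large $n$. Define $\bar\tau_j$ by

$$\bar\tau_j^{\,u-\pi}=r^uN_j^{\alpha\pi}.$$

The identity $\alpha\pi-\beta u=-\delta(u-\pi)$ gives

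$$\bar\tau_{j_0}\asymp r,\qquad N_{j_1}^{-\delta}\le\bar\tau_{j_1}\lesssim N_{j_1}^{-\delta}.\tag{14}$$

We take $\tau_j=\bar\tau_j2^{-\theta m_j}$, where $m_j=\min(j-j_0,j_1-j)$ and the constant $\theta\ge0$ is chosen below.

*A bound for the risk.* Let $g\in\mathcal G$. By (4) and (14), every cube of level $j_1$ has oscillation at most $\tau_{j_1}$. Hence each $x$ has a least index $j^*(x)$ for which Lemma 3.3 applies, and this index is not random. If $j^*(x)=j>j_0$, then $\operatorname{osc}(g,Q_{j-1}(x))>\tau_{j-1}$. By (4) and Markov's inequality,

$$\operatorname{vol}\{x:j^*(x)=j\}\lesssim N_j^{-\alpha\pi}\tau_j^{-\pi}.\tag{15}$$

This also holds for $j=j_0$, where the right side is of order one.

Put $\sigma_j=(N_j/n)^\nu$ and $t_j=(N_j/n)^\kappa$. Each cube has a bounded number of parts. For $Q\in\mathcal D_j$ and adapted errors, Lemmas 2.3 and 3.2 therefore give

$$\big\||\varepsilon|_Q\big\|_q\lesssim\Lambda_n\sigma_j,\qquad EH_Q^q\lesssim\Lambda_n^q\big(t_j^q+2^{-\lambda_j/18}\sigma_j^q\big).$$

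Because $u\le q$, we have $(H_Q-2\tau_j)_+^u\le\tau_j^{u-q}H_Q^q$. Lemma 3.3 and (15) now yield

$$\begin{aligned}E\int_A|\hat g-g|^u\lesssim{}&r^u\sum_{j=j_0}^{j_1}2^{-\theta(u-\pi)m_j}\Big(1+\frac{\Lambda_n\lambda_j\sigma_j}{\tau_j}\Big)^u\\&+\Lambda_n^q\sum_{j=j_0}^{j_1}\tau_j^{u-q}\big(t_j^q+2^{-\lambda_j/18}\sigma_j^q\big).\end{aligned}\tag{16}$$

For general $\varepsilon\in\mathcal E$, the same bound holds with $\lambda_jt_j$ in place of $t_j$.

*The two end levels.* The sequences

$$\Phi_j=\sigma_j/\bar\tau_j,\qquad \Gamma_j=r^{-u}\,\bar\tau_j^{\,u-q}\,t_j^q$$

are geometric in $j$. Put $\rho_1'=\alpha\kappa/(\alpha+\kappa)\ge\rho_1$. From (14), $N_{j_0}\asymp n^{\rho/\alpha}$ and $N_{j_1}\asymp n^{\rho/\beta}$, we obtain

$$\begin{aligned}\Phi_{j_0}&\asymp n^{-\nu(1-\rho/\rho_1)},&\qquad\Phi_{j_1}&\asymp n^{-\nu(1-\rho/\rho_2)},\\ \Gamma_{j_0}&\asymp n^{-q\kappa(1-\rho/\rho_1')},&\qquad\Gamma_{j_1}&\asymp n^{-q\kappa(1-\rho/\rho_3)}.\end{aligned}\tag{17}$$

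All four quantities are bounded. Hence $\Phi_j$ and $\Gamma_j$ are bounded for $j_0\le j\le j_1$.

*The general bound.* Take $\theta=0$ and $\lambda_j=18q\log_2n$. Then $2^{-\lambda_j/18}\sigma_j^q\le n^{-q}\le t_j^q$. Each of the $O(\log n)$ terms in the general form of (16) is at most $Cr^u(\log n)^C$. This proves the bound for $R_n$.

*The bound under (A4).* Now $\Lambda_n=1$. Also $\rho<\rho_2$: this is assumed if $\kappa>1/2$, and otherwise follows from $\rho_3<\rho_2$. Hence $\Phi_{j_1}\lesssim n^{-c}$.

If $\kappa>1/2$, then $\rho\le\rho_1<\rho_1'$. If $\kappa\le1/2$, then $\rho_1'=\rho_1\ne\rho_3$. In either case at least one of $\Gamma_{j_0}$ and $\Gamma_{j_1}$ is $O(n^{-c})$. Geometric interpolation between the end levels gives $c_2>0$ such that

$$\Phi_j\lesssim2^{-c_2(j-j_0)},\qquad \Gamma_j\lesssim2^{-c_2m_j}.$$

Take $\theta=c_2/(2q)$ and $\lambda_j=K(1+j-j_0)$, with a constant $K\ge18$. Then $\lambda_j\sigma_j\lesssim\tau_j$, so the first line of (16) is $O(r^u)$. Next,

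$$\tau_j^{u-q}t_j^q=r^u\,\Gamma_j\,2^{\theta(q-u)m_j}\lesssim r^u2^{-c_2m_j/2}.$$

Finally, $\bar\tau_j$ grows geometrically from $\bar\tau_{j_0}\asymp r$. For $K$ large enough, therefore,

$$\tau_j^{u-q}\sigma_j^q\,2^{-\lambda_j/18}\lesssim\bar\tau_j^{\,u}\,2^{-\lambda_j/18}\lesssim r^u2^{-(j-j_0)}.$$

Both bounds sum to $O(r^u)$. Thus $R_n^a\lesssim r$. ∎

Comparing this result with Theorem 2.4 shows when the estimator (2) has the best exponent.

**Corollary 3.4.** *Assume (A1)–(A3). If $u\le\pi$, then $\rho_0=\rho$. If $\pi<u$, then $\rho_0=\rho$ if and only if $u=q$ and $\kappa\le1/2$; otherwise every linear estimator loses a power of $n$.*

**Proof.** If $u\le\pi$, then $\rho_2$ and $\rho_3$ are at least $\beta\nu/(\beta+\nu)\ge\rho_1=\rho_0$. If $\pi<u$, then $\rho_0=\beta\nu/(\beta+\nu)$ is strictly smaller than $\rho_1$ and $\rho_2$. It equals $\rho_3$ exactly when $\nu(\delta+1/q)=\kappa(\delta+1/u)$. Since $\nu\le\kappa$ and $u\le q$, this means $\nu=\kappa$ and $u=q$. ∎

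**Remark 3.1.** (a) The condition of the corollary holds when $1<q\le2$ and the loss is the $q$th power, as in Fan [9]. In that setting the estimator (2) has the optimal exponent even over spatially inhomogeneous classes.

(b) The estimator of Theorem 3.1 uses the values of the parameters. When $\rho=\rho_3$, adaptation to smoother classes is impossible. By Theorem 2.2(ii), an estimator with maximal risk $O(n^{-\rho})$ has worst-case risk of that order even at $g=0$.

**Example 3.1.** Let $p=1$, let the points be observed in their natural order, and let $g$ have variation at most one. Take $u=2\le q$. Then

$$\rho_1=\frac{\nu}{1+\nu},\qquad \rho_2=\frac12,\qquad \rho_3=\frac{q\kappa}{2(q\kappa+1)}.$$

For martingale differences, (A4) holds for every $q\ge2$, and

$$\inf_{\hat g}\sup_{g,\varepsilon}E\int_0^1(\hat g-g)^2\asymp n^{-\min(2/3,\ 1-1/q)}.\tag{18}$$

The best linear rate is $n^{-1/2}$. So nonlinear estimators improve the rate only when $q>2$, and they reach the Gaussian rate at $q=3$.

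For mixingales, the Gaussian exponent $2/3$ holds exactly when $q\ge3$ and $\gamma\ge\max(1/2,2/q)$. For instance, $q=3$ and $\gamma=3/5$ give the exponent $9/14$, although every sum of $L$ errors is then $O(\sqrt L)$ in $L^3$.

The right side of (18) is the square of the rate that Han and Wellner [13] obtained for least squares under random design, with entropy exponent one and errors having $q$ moments. There, robust estimators remove the term involving $q$. In (18) no estimator removes it.

The last result confirms, for squared loss, that heavy tails alone do not create the third zone. It covers independent centered errors with variances at most one. The proof uses the median of means idea of Nemirovsky and Yudin [19].

**Proposition 3.5.** *Assume (A2), $1\le\pi<2$ and $s\ge p/\pi$. There is an estimator with*

$$E\int_A(\hat g-g)^2\lesssim n^{-2\alpha/(2\alpha+1)}\log^2n,$$

*uniformly over $g\in\mathcal G$ with $|g|\le1$ and over martingale differences with $E(\varepsilon_i^2\mid\mathcal F_{i-1})\le1$ almost surely.*

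**Proof.** Define $j_0$, $j_1$ and $\tau_j=\bar\tau_j$ as above, with $u=2$ and $r=n^{-\alpha/(2\alpha+1)}$. Since $\beta\ge1/2$, we have $N_{j_1}\lesssim n^{2\alpha/(2\alpha+1)}$. Let $\lambda$ be a power of two between $3\log_2n$ and $6\log_2n$. Divide the points of each part into $\lambda$ consecutive groups of equal size, and put $b_j=4(\lambda/L_j)^{1/2}$. The first line of (17), with $\nu=1/2$ and $\rho=\rho_1<\rho_2=1/2$, gives $b_j\lesssim\tau_j\sqrt{\log n}$.

Given the past, the mean error in a group exceeds $b_j$ in absolute value with probability at most $1/16$. This happens in at least half of the groups of a given part with probability at most $2^\lambda16^{-\lambda/2}\le n^{-3}$. Outside an event of probability $O(n^{-2})$, it happens in fewer than half of the groups of every part. We work outside that event.

Call $P\in\mathcal P$ acceptable on $Q\in\mathcal D_j$ if, in each part, more than half of the group means of $Y-P$ are at most $\tau_j+b_j$ in absolute value. If $\operatorname{osc}(g,Q)\le\tau_j$, then $P_Q$ is acceptable. Two acceptable polynomials share such a group in each part, so by (9) they differ by at most $4(\tau_j+b_j)$ on $Q$.

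Let $I_j(x)$ have half-length $5(\tau_j+b_j)$ and be centered at the value of an acceptable polynomial. If there is none, let $I_j(x)=\mathbb R$. Then $g(x)\in I_j(x)$ for $j\ge j^*(x)$, and the successive projections have error at most $10(\tau_{j^*}+b_{j^*})$. By (15), the integral of its square is $O(r^2\log^2n)$. Truncating the estimator to $[-1,1]$ makes the contribution of the exceptional event negligible. ∎

**Remark 3.2.** Theorem 3.1 does not determine the logarithmic factors when (A4) fails or the errors are not adapted. It does not cover $u>q$. When (A3) fails, only the upper bounds are asserted.
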